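\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ITE}{\mathrm{ITE}}
\newcommand{\RA}{R_{\mathrm{ATE}}}
\newcommand{\RI}{R_{\mathrm{ITE}}}
\newcommand{\kA}{\kappa_{\mathrm{A}}}
\newcommand{\kI}{\kappa_{\mathrm{I}}}
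\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{Instance-Optimal Sample Constrained Treatment Effect Estimation\\ Without Linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trial that can enroll only $s$ of $n$ individuals must decide whom to enroll and whom to treat. Addanki, Arbour, Mai, Musco and Rao gave designs for linear outcomes and left non-linear outcomes open. We characterize the minimax error for every population and every model given by upper bounds on weighted sums of expected squared differences between outcomes. Examples are smoothness over an arbitrary weighted graph and mean-square Lipschitz continuity in an arbitrary metric.

One convex program gives the answer for both individual and average treatment effects. From it we obtain a non-adaptive design, with an unbiased estimator of the average effect, that enrolls at most $(1+\eps)s+4$ individuals. Its errors are within a factor depending only on $\eps$ of those of the best adaptive procedure that enrolls $s$. It follows that the two estimation problems are equivalent. Until it reaches the level of a full-population experiment, the optimal error for the average effect is the optimal mean absolute error for the individual effects divided by $\sqrt{s}$.
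\end{abstract}

\section{Introduction}

Subjects are often the scarcest resource in a randomized trial, while their covariates are known for a much larger population. Addanki et al.~\cite{AAM22} formalized this situation as \emph{sample constrained treatment effect estimation}. The experimenter picks $s$ of $n$ individuals, observes one of the two potential outcomes of each, and estimates the individual treatment effects (ITE) or the average treatment effect (ATE) of all $n$. For outcomes that are linear in the covariates, they use leverage score sampling for the first task and recursive covariate balancing for the second. They name non-linear models, beyond those that a kernel makes linear, as a direction for future work.

The usual substitute for linearity is that similar individuals have similar outcomes. This is the premise of matching and stratification. What it is worth depends on the population, which may have dense clusters, isolated individuals, and regions of different intrinsic dimension. A worst-case rate in terms of $s$ and the dimension does not tell the experimenter where to spend the budget. We therefore ask for \emph{instance optimality}. Given the population and the notion of similarity, what is the smallest worst-case error that $s$ subjects allow, and which design attains it?

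More formally, the potential outcomes are $\mb y^a=\mb f^a+\pmb\zeta^a\in\R^n$ for $a=0,1$, where $\pmb\zeta^a$ is Gaussian noise of variance $\sigma^2$. A model is a convex family $\cW$ of weighted graphs on the population. It asserts that $\sum_{i<j}w_{ij}\,\E(f^a_i-f^a_j)^2\le1$ for all $w\in\cW$.

\subsection{Our Contributions}

We associate with $\cW$ a non-increasing sequence of \emph{widths} $\omega_k$, computed by a convex program, and two \emph{floors} $\kI$ and $\kA$ that measure how isolated individuals can be.

\paragraph{Minimax errors.} Let $\RI(s)$ be the minimax mean absolute error for the ITE, and $\RA(s)$ the minimax root mean squared error for the ATE. Both are taken over all adaptive designs and all estimators. For every model and every $48\le s\le n$, we prove
\begin{align}
c\,(\sigma+\omega_s+\kI)&\le \RI(s)\le C\,(\sigma+\omega_{s/4}+\kI),\label{eq:ite}\\
c\Bigl(\frac{\sigma+\omega_s}{\sqrt s}+\kA\Bigr)&\le \RA(s)\le C\Bigl(\frac{\sigma+\omega_{s/4}}{\sqrt s}+\kA\Bigr).\label{eq:ate}
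\end{align}
The constants are universal. There is no logarithmic factor, no dependence on a dimension, and no regularity condition on the population.

\paragraph{An instance-optimal design.} The gap between the two indices can be made almost to vanish. With $(1+\eps)s+4$ subjects, one design has errors $O_\eps(\RI(s))$ and $O_\eps(\RA(s))$ (Theorem~\ref{thm:main}). It chooses all subjects and treatments before seeing any outcome, and it does not need to know $\sigma$. Its ATE estimator is unbiased whether or not the model holds.

\paragraph{A square-root law.} Up to the same slack in the budget,
\begin{equation}\label{eq:law}
\RA(s)\ \asymp\ \frac{\RI(s)}{\sqrt s}+\RA(n).
\end{equation}
Thus the two problems of \cite{AAM22} become one. Any way of selecting and balancing subjects that estimates the average well implies that the individual effects can be learned too.

\paragraph{Techniques.} Fitting a regression and then sampling its residuals is a standard method. The difficulty is to show that, for the right features and sampling probabilities, nothing is better. Classical lower bounds use disjoint bump functions, but on a general graph, cutting smooth functions into disjoint bumps loses a logarithmic factor \cite{LOT14}. We instead lift a primal solution of our program to a Gaussian field of \emph{quadratic} forms, and bound its conditional variance by a rank argument. A dual solution of the same program gives the features and probabilities. Avoiding partitions matters: stratified designs can have $\Omega(\log s)$ times the optimal variance (Proposition~\ref{prop:strat}).

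\paragraph{Scope.} The signals $\mb f^a$ above may be random. If they must be deterministic, all results still hold with universal constants for graph smoothness, and with constants depending only on $p$ for its $\ell_p$ version, $p\ge2$. For a general $\cW$, the lower bounds for deterministic signals lose a factor $O(\sqrt{\log n})$, and some loss in \eqref{eq:law} is unavoidable (Proposition~\ref{prop:junta}). Our ITE loss is the mean absolute error, whereas \cite{AAM22} use the root mean squared error.

\subsection{Other Related Work}

Ghadiri et al.~\cite{GAM23} and Zhang et al.~\cite{ZWLL25} continue the study of sample constraints with finite-sample guarantees for regression-based estimators. Kallus~\cite{Kal18} relates classical designs to classes of outcome functions. Cytrynbaum~\cite{Cyt21} analyzes finely stratified selection and assignment asymptotically. The closest minimax results are in \cite{Cyt26}, which gives excess variance rates over H\"older and Sobolev classes. They concern the unadjusted estimator, $s=n$, and covariates drawn from a regular density on a cube, with dimension-dependent constants. Design-based minimax theory for other outcome classes appears in \cite{KHS26,SDT26}.

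With one arm and no noise, ATE estimation is randomized numerical integration. Bump function lower bounds go back to Bakhvalov~\cite{Bak59}, and truncated Gaussian priors are used by Heinrich~\cite{Hei92}. Upper bounds from approximation followed by sampling are known in great generality, but are not always optimal \cite{Kri19}. See \cite{Hin10} for optimized sampling densities, \cite{CDMR09} for Lipschitz functionals and \cite{LS20} for quadrature on graphs. We know of no earlier lower bound that matches within a universal constant on every graph. Our rank argument is a relative of Vyb\'iral's Schur product inequality~\cite{Vyb20}, applied to deterministic quadrature in \cite{HKNV21}. Our normalization of vectors is modeled on $\ell_1$ Lewis weights~\cite{Lew78} and the radial projection of \cite{LOT14}.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notation.} The population is $[n]=\{1,\dots,n\}$, with $n\ge2$. The letters $c,C$ denote positive universal constants whose values may change. A weighted graph $w=(w_{ij})$ on $[n]$ has symmetric non-negative weights, no loops, degrees $\deg_w(i)$ and Laplacian $\mb L_w$. A \emph{model} is a compact convex set $\cW$ of weighted graphs, at least one of which is connected. For a matrix $\mb P\succeq0$ and a square-integrable random vector $\mb f\in\R^n$, define the energies
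\[
\cE(\mb P)=\max_{w\in\cW}\tr(\mb L_w\mb P),\qquad
\cE(\mb f)=\max_{w\in\cW}\sum_{i<j}w_{ij}\,\E(f_i-f_j)^2 .
\]
The map $\mb f\mapsto\sqrt{\cE(\mb f)}$ is a seminorm.

\begin{assumption}[Smoothness Assumption]\label{as:smooth}
For $a=0,1$ we have $\mb y^a=\mb f^a+\pmb\zeta^a$ with $\cE(\mb f^a)\le1$. The entries of $\pmb\zeta^0,\pmb\zeta^1$ are independent $N(0,\sigma^2)$ variables, $\sigma\ge0$, and are independent of $(\mb f^0,\mb f^1)$. In the \emph{fixed-signal} version, $\mb f^0$ and $\mb f^1$ must be deterministic.
\end{assumption}

Here are four examples.
\begin{enumerate}
\item \emph{Graph smoothness.} For $\cW=\{w\}$, a fixed signal satisfies $\mb f^T\mb L_w\mb f\le1$.
\item \emph{$\ell_p$ smoothness.} For $p\ge2$, the condition $\sum_{i<j} b_{ij}|f_i-f_j|^p\le1$ arises from the non-negative part of the dual ball of a weighted $\ell_{p/2}$ norm.
\item \emph{Lipschitz and H\"older outcomes.} For a metric $\rho$, the set $\cW=\{w:\sum_{i<j} w_{ij}\rho_{ij}^2\le1\}$ imposes $\E(f_i-f_j)^2\le\rho_{ij}^2$ for all pairs.
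\item \emph{Index models.} For distinct covariates $\mb x_i\in\R^d$, let
\begin{equation}\label{eq:index}
\cW=\Bigl\{w:\ \textstyle\sum_{i<j}w_{ij}(\mb x_i-\mb x_j)(\mb x_i-\mb x_j)^T\preceq B^{-2}\,\mb I\Bigr\}.
\end{equation}
This admits every $f_i=\phi(\mb W\mb x_i)$ with $\norm{\mb W}_F\le B$ and $\phi$ an unknown $1$-Lipschitz function. It contains the linear model of \cite{AAM22} with coefficient norm at most $B$.
\end{enumerate}

Let $\gamma$ be the least number such that $\E\max_{w\in\cW}\mb g^T\mb L_w\mb g\le\gamma\,\cE(\mb g)$ for all centered Gaussian vectors $\mb g$. For graph smoothness $\gamma=1$. For $\ell_p$ smoothness $\gamma\le p$, by Jensen's inequality and the Gaussian moment bound. In general $\gamma\le C\log n$, which bounds $\E\max_{i,j}[(g_i-g_j)^2/\E(g_i-g_j)^2]$.

\begin{definition}[Minimax Errors]
Let $\ITE(i)=y^1_i-y^0_i$ and $\tau=\frac1n\sum_i\ITE(i)$. A procedure with budget $s$ picks at most $s$ distinct individuals in turn. For each it picks an arm $a$ and observes $y^a_i$. Its choices may be random and may depend on earlier observations. Taking infima over procedures and estimators, and suprema over Assumption~\ref{as:smooth}, we set
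\[
\RI(s)=\inf\sup\ \E\,\frac1n\sum_i\bigl|\widehat{\ITE}(i)-\ITE(i)\bigr|,\qquad
\RA(s)=\inf\sup\ \sqrt{\E(\hat\tau-\tau)^2}.
\]
\end{definition}

\begin{definition}[Widths and Floors]
For real $1<k<n$, let
\begin{equation}\label{eq:primal}
\Lambda_k=\min\Bigl\{\cE(\mb P):\ 0\preceq\mb P\preceq\diag(\mb p),\ \ P_{ii}\ge p_i^2\ \ \forall i,\ \ \textstyle\sum_ip_i\ge k\Bigr\},
\qquad \omega_k=\frac{k}{n\sqrt{\Lambda_k}},
\end{equation}
where the minimum is over $\mb P$ and $\mb p\in\R^n$. For $k\ge n$, let $\omega_k=0$. The floors are given by
\[
\kI^2=\frac1{n^2}\min_{w\in\cW}\sum_i\frac1{\deg_w(i)},\qquad
\kA^2=\frac1{n^2}\min_{w\in\cW}\max_i\frac1{\deg_w(i)}.
\]
\end{definition}

Program \eqref{eq:primal} relaxes stratification. A partition into $k$ strata $S$ gives the feasible point $\mb P=\sum_S\mb 1_S\mb 1_S^T/|S|^2$, with $p_i=1/|S|$ for $i\in S$.

\begin{claim}\label{cl:frame}
Let $1<k<n$, and let an optimal $\mb P$ be the Gram matrix of $\mb u_1,\dots,\mb u_n$. Put $\mb H_i=\mb u_i\mb u_i^T/\norm{\mb u_i}$, with $\mb H_i=0$ if $\mb u_i=0$, and $\mb H=\sum_i\mb H_i$. Then $\mb H\preceq\mb I$ and $\tr\mb H\ge k$. Moreover, $\Lambda_k>0$, and $\omega_k$ is non-increasing in $k$.
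\end{claim}
\begin{proof}
We have $\norm{\mb u_i}\ge p_i\ge0$, and $\mb u_i=0$ if $p_i=0$. So $\tr\mb H=\sum_i\norm{\mb u_i}\ge k$. The matrix with rows $\mb u_i/\sqrt{p_i}$, for $p_i>0$, has spectral norm at most $1$. Hence $\mb H\preceq\sum_{p_i>0}\mb u_i\mb u_i^T/p_i\preceq\mb I$. If $\Lambda_k=0$, connectivity makes all $\mb u_i$ equal, and then $\tr\mb H\le1<k$. Finally, for $\lambda\le1$ the pair $(\lambda^2\mb P,\lambda\mb p)$ is feasible at level $\lambda k$, so $\Lambda_{\lambda k}\le\lambda^2\Lambda_k$.
\end{proof}

\section{Individual Treatment Effect Estimation}\label{sec:ite}

This section constructs the part of the design that both estimands share. Omitted proofs are in Appendix~\ref{app:ite}.

\paragraph{Overview of our approach.} We first split the whole population into random pairs and triples of similar individuals. In each group we earmark one member for treatment and another for control. Enrolling the group reveals a noisy version of its treatment effect, and nobody can be needed in both arms. What remains is one active regression problem over the groups. Its features and weights come from the dual of \eqref{eq:primal}.

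\subsection{Features, Groups and Sampling Scores}

Writing $\mb Z=\diag(\mb z)$, the dual program is
\begin{equation}\label{eq:dual}
\max\Bigl\{\nu k-\sum_i\frac{(\nu+Y_{ii})^2}{4z_i}:\ w\in\cW,\ \ \nu\ge0,\ \ \mb z\ge0,\ \ \mb Y\succeq0,\ \ \mb Z\preceq\mb L_w+\mb Y\Bigr\}.
\end{equation}
This is a semidefinite program of polynomial size whenever $\cW$ has a semidefinite description of polynomial size, as in Examples 1, 3 and 4. We only need to solve it within a factor of two. All other steps take expected polynomial time for fixed $\eta$ and $t$ below.

\begin{lemma}\label{lem:features}
Let $k>1$ and $0<\eta\le1/4$. From \eqref{eq:dual} one can compute weights $z_i\in(0,\infty]$, a subspace $V\subseteq\R^n$ containing the constants, and a projection $\Pi$ onto $V$ such that:
\begin{enumerate}
\item[(a)] $\dim V\le k/(1-\eta)$ and $\sum_i1/z_i\le8n^2\omega_k^2$;
\item[(b)] $\E\sum_iz_i(\mb f-\Pi\mb f)_i^2\le\cE(\mb f)/\eta$ for every $\mb f$, with the convention $\infty\cdot0=0$.
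\end{enumerate}
In addition, (c) $\kI^2\le32\omega_k^2+4k\kA^2$.
\end{lemma}

\paragraph{Groups.} Let $w'\in\cW$ be the average of two graphs attaining $\kI$ and $\kA$, and let $\delta_i=\deg_{w'}(i)$. Each $i$ draws a neighbor $\pi(i)$, equal to $j$ with probability $w'_{ij}/\delta_i$. Then, for $a=0,1$,
\begin{equation}\label{eq:nbr}
\sum_i\frac1{\delta_i}\le2n^2\kI^2,\qquad \max_i\frac1{\delta_i}\le2n^2\kA^2,\qquad
\E\sum_i\delta_i\bigl(f^a_i-f^a_{\pi(i)}\bigr)^2\le2 .
\end{equation}

\begin{claim}\label{cl:groups}
Given $\pi$, one can partition $[n]$ into groups $G$ of size two or three so that, for all $\mb x\in\R^n$ and $i,j\in G$,
\[
|x_i-x_j|\le\Delta_G(\mb x):=\sum_{l\in G}|x_l-x_{\pi(l)}|.
\]
\end{claim}

In each group, independently, we draw a uniformly random ordered pair $(i_1(G),i_0(G))$ of distinct members. To \emph{enroll} $G$ is to assign $i_1(G)$ to treatment and $i_0(G)$ to control. This reveals
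\[
D_G=y^1_{i_1(G)}-y^0_{i_0(G)}.
\]
A group that is selected more than once is enrolled only once.

\paragraph{Sampling scores.} Let $N=\sum_i(1/z_i+1/\delta_i)$ and $\mu_G=|G|/n$. Define a probability distribution on groups, and a norm on vectors indexed by groups, by
\begin{equation}\label{eq:q}
q_G=(1-\eta)\mu_G+\frac\eta N\sum_{i\in G}\Bigl(\frac1{z_i}+\frac1{\delta_i}\Bigr),\qquad
\norm{\mb x}_q^2=\sum_G\frac{\mu_G^2}{q_G}\,x_G^2 .
\end{equation}
For the regression we use the following refinement of a theorem of Chen and Price~\cite{CP19}. Let $\Gamma(t)=1+t^{-1}(1-t^{-1/4})^{-7}$, which is decreasing for $t>1$.

\begin{lemma}[Theorem 1.1 in \cite{DC24}]\label{lem:dc}
Let $V'$ be an $r$-dimensional subspace of a weighted $\ell_2$ space, and let $m_0\ge r\ge1$. There is an efficient randomized algorithm that, without seeing $\mb x$, selects and weights at most $m_0$ coordinates so that the weighted least squares fit $\hat{\mb x}\in V'$ satisfies
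\[
\E\norm{\mb x-\hat{\mb x}}^2\le\Gamma\bigl((m_0+1)/r\bigr)\cdot\min_{\mb v\in V'}\norm{\mb x-\mb v}^2\quad\text{for every }\mb x.
\]
\end{lemma}

\begin{algorithm}[!ht]
\caption{\textsc{Match-and-Fit}}\label{alg:ite}
\begin{algorithmic}[1]
\small
\Statex \textbf{Input:} Model $\cW$, parameters $k>1$, $0<\eta\le1/4$ and $t>1$.
\Statex \textbf{Output:} An estimate of $\ITE(i)$ for every $i\in[n]$.
\State Compute $\mb z$ and $V$ as in Lemma~\ref{lem:features}.
\State Draw $\pi$, form the groups, and draw the pairs $(i_1(G),i_0(G))$.
\State Set $V'=\{(v_{i_1(G)})_G:\mb v\in V\}$ and $m_0=\lceil tk/(1-\eta)\rceil$.
\State Enroll the groups that Lemma~\ref{lem:dc} selects for $V'$ and $\norm{\cdot}_q$. Let $\hat{\mb D}$ be the fit to $\mb D$.
\State \Return $\widehat{\ITE}(i)=\hat D_G$, where $G$ is the group of $i$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

Both of our upper bounds rest on the following estimate.

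\begin{lemma}\label{lem:fit}
Under Assumption~\ref{as:smooth},
\[
\E\norm{\mb D-\hat{\mb D}}_q^2\le\Gamma(t)\Bigl(\frac{2\sigma^2}{1-\eta}+\frac{C(\omega_k^2+\kI^2)}{\eta^2}\Bigr).
\]
\end{lemma}

\begin{theorem}[ITE Error Bound]\label{thm:ite}
Algorithm~\ref{alg:ite} enrolls at most $2m_0$ individuals. Under Assumption~\ref{as:smooth}, its expected mean absolute error is at most $C\eta^{-1}\sqrt{\Gamma(t)}\,(\sigma+\omega_k+\kI)$.
\end{theorem}
\begin{proof}
For $i\in G$ we have $|\ITE(i)-D_G|\le\Delta_G(\mb y^1)+\Delta_G(\mb y^0)$. The mean absolute error is therefore at most
\[
\sum_G\mu_G|D_G-\hat D_G|+\frac3n\sum_{a=0,1}\sum_i|y^a_i-y^a_{\pi(i)}|.
\]
Since $\sum_Gq_G=1$, Cauchy--Schwarz bounds the first sum by $\norm{\mb D-\hat{\mb D}}_q$, and Lemma~\ref{lem:fit} applies. By Cauchy--Schwarz and \eqref{eq:nbr}, $\E\sum_i|f^a_i-f^a_{\pi(i)}|\le2n\kI$. The noise adds at most $\sqrt2\sigma n$ to this last sum.
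\end{proof}

\section{Average Treatment Effect Estimation}\label{sec:ate}

\paragraph{Overview of our approach.} We average the fitted effects and correct the average with a fresh importance sample of residuals. The norm in \eqref{eq:q} was chosen to bound the variance of this correction. The new sample does not depend on the fit, so all subjects can be enrolled at once.

\begin{algorithm}[!ht]
\caption{\textsc{Match-Fit-and-Correct}}\label{alg:ate}
\begin{algorithmic}[1]
\small
\Statex \textbf{Input:} The inputs of Algorithm~\ref{alg:ite} and an integer $m\ge1$.
\Statex \textbf{Output:} An estimate of $\tau$.
\State Run Algorithm~\ref{alg:ite}.
\State Draw $G_1,\dots,G_m$ independently from $q$ and enroll them.
\State \Return $\hat\tau=\sum_G\mu_G\hat D_G+\frac1m\sum_{j=1}^m(\mu_{G_j}/q_{G_j})(D_{G_j}-\hat D_{G_j})$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

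\begin{theorem}[ATE Error Bound]\label{thm:ate}
Algorithm~\ref{alg:ate} enrolls at most $2(m_0+m)$ individuals, and $\hat\tau$ is unbiased for all $\mb y^0,\mb y^1\in\R^n$. Under Assumption~\ref{as:smooth},
\[
\E(\hat\tau-\tau)^2\le\frac{\Gamma(t)}m\Bigl(\frac{2\sigma^2}{1-\eta}+\frac{C(\omega_k^2+k\kA^2)}{\eta^2}\Bigr)+C\Bigl(\kA^2+\frac{\sigma^2}n\Bigr).
\]
\end{theorem}
\begin{proof}
Let $\bar\tau=\sum_G\mu_GD_G$. Given the outcomes and all choices made in Step 1, $\hat\tau$ has mean $\bar\tau$ and variance at most $\norm{\mb D-\hat{\mb D}}_q^2/m$. Lemmas~\ref{lem:fit} and~\ref{lem:features}(c) turn this into the first term.

Given the outcomes and $\pi$, the variables $D_G$ are independent, and the mean of $D_G$ is the average ITE in $G$. So $\bar\tau$ has mean $\tau$. Each $D_G$ is within $\Delta_G(\mb y^1)+\Delta_G(\mb y^0)$ of its mean. Hence, by \eqref{eq:nbr},
\[
\E(\bar\tau-\tau)^2\le\frac{54}{n^2}\sum_{a=0,1}\E\sum_i\bigl(y^a_i-y^a_{\pi(i)}\bigr)^2\le\frac{108}{n^2}\bigl(4n^2\kA^2+2n\sigma^2\bigr).\qedhere
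\]
\end{proof}

Spending only a small part of the budget on the fit gives the sharp constant in the noise term.

\begin{corollary}\label{cor:eff}
Let $0<\eta\le1/4$ and $k=\eta^2s/4>1$. With at most $s$ subjects, Algorithm~\ref{alg:ate} attains
\[
\E(\hat\tau-\tau)^2\le(1+C\eta)\frac{4\sigma^2}s+C\Bigl(\frac{\omega_k^2}{\eta^2s}+\kA^2+\frac{\sigma^2}n\Bigr).
\]
\end{corollary}
\begin{proof}
Take $t=1/\eta$, so that $\Gamma(t)\le1+C\eta$ and $m_0\le\eta s/3+1$. Take $m=\lfloor s/2\rfloor-m_0$. As $\eta s>16$, we have $m\ge(1-\eta)s/2$.
\end{proof}

\paragraph{Remark.} A wrong model does limited harm. Let $v$ be the sum of the population variances of two arbitrary vectors $\mb y^0,\mb y^1$. Then $\E\sum_G\mu_G(D_G-\tau)^2\le2v$. Since $V'$ contains the constants and $q_G\ge(1-\eta)\mu_G$, the proof of Theorem~\ref{thm:ate} gives $\Var\hat\tau\le3\Gamma(t)v/m+6v/n$.

\section{Lower Bounds and Instance Optimality}\label{sec:lower}

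\paragraph{Overview of our approach.} Take the vectors $\mb u_i$ of Claim~\ref{cl:frame}. A random linear function of them is hard to learn from far fewer than $k$ values. Its sum may still be easy to estimate, because the vectors can cancel. The matrices $\mb H_i$ are positive semidefinite and cannot cancel. Their sum has rank at least $k$, while any combination of $\ell$ of them has rank at most $\ell$. Passing from $\mb u_i$ to $\mb H_i$ costs only a constant factor in smoothness.

\begin{lemma}[Quadratic Lift]\label{lem:lift}
Let $1<k<n$. Let the vector $\mb g$, the matrix $\mb\Xi$ and the scalar $\xi$ have independent standard Gaussian entries, and set
\[
h'_i=\langle\mb g,\mb u_i\rangle,\qquad h_i=\langle\mb\Xi+\xi\mb I,\mb H_i\rangle .
\]
Then $\cE(\mb h')=\Lambda_k$ and $\cE(\mb h)\le2\Lambda_k$. For every $S\subseteq[n]$ with $|S|\le\ell<k$,
\[
\sum_i\sqrt{\Var(h'_i\mid\mb h'_S)}\ \ge\ k-\ell,\qquad
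\Var\Bigl(\sum_ih_i\Bigm|\mb h_S\Bigr)\ \ge\ \frac{(k-\ell)^2}{\ell+1}.
\]
\end{lemma}
\begin{proof}
The covariance of $\mb h'$ is $\mb P$, so $\cE(\mb h')=\Lambda_k$. If $\alpha$ is the angle between $\mb u_i$ and $\mb u_j$, then
\[
\E h_ih_j=\norm{\mb u_i}\norm{\mb u_j}(1+\cos^2\alpha)\ge2\langle\mb u_i,\mb u_j\rangle,
\]
with equality for $i=j$. Thus $\E(h_i-h_j)^2\le2\norm{\mb u_i-\mb u_j}^2$, and $\cE(\mb h)\le2\Lambda_k$.

Let $\mb Q$ be the orthogonal projection onto the span of $\{\mb u_i:i\in S\}$. Claim~\ref{cl:frame} gives $\tr((\mb I-\mb Q)\mb H)\ge k-\ell$. The conditional standard deviation of $h'_i$ is $\norm{(\mb I-\mb Q)\mb u_i}$, which is at least $\tr((\mb I-\mb Q)\mb H_i)$. Summing over $i$ proves the first inequality.

For the second, the conditional variance is the minimum of $\Var(\sum_ih_i-\sum_{i\in S}\beta_ih_i)$ over real coefficients $\beta_i$. This variance equals $\norm{\mb M}_F^2+(\tr\mb M)^2$, where $\mb M=\mb H-\sum_{i\in S}\beta_i\mb H_i$. Since $(\mb I-\mb Q)\mb H_i=0$ for $i\in S$,
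\[
k-\ell\le\tr((\mb I-\mb Q)\mb M)\le|\tr\mb M|+\sqrt\ell\,\norm{\mb M}_F\le\sqrt{\ell+1}\,\sqrt{(\tr\mb M)^2+\norm{\mb M}_F^2}.\qedhere
\]
\end{proof}

We place an independent copy of this field in each arm. One of the arms is observed at most $s/2$ times. The floors come from adding independent random signs to both outcomes of each individual, since one of the two signs is never seen. Appendix~\ref{app:lower} carries this out and proves the following.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $2\le s\le n$, $k>s/2$ and $\theta=1-s/(2k)$. Then
\[
\RI(s)\ge c\,(\sigma+\theta\omega_k+\kI),\qquad
\RA(s)^2\ge\sigma^2\Bigl(\frac4s-\frac2n\Bigr)+c\Bigl(\frac{\theta^2\omega_k^2}s+\kA^2\Bigr).
\]
For fixed signals, the same bounds hold with $\omega_k/\sqrt\gamma$ in place of $\omega_k$.
\end{theorem}

Taking $k=s$ gives the lower bounds in \eqref{eq:ite} and \eqref{eq:ate}. The upper bounds follow from Theorems~\ref{thm:ite} and~\ref{thm:ate} with $k=s/4$, $\eta=1/4$, $t=5/4$ and $m=\lceil s/24\rceil$. These choices enroll at most $11s/12+4\le s$ individuals. Using the same $k$ on both sides gives our main theorem.

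\begin{theorem}[Instance Optimality and the Square-Root Law]\label{thm:main}
Let $\cW$ be any model, $2\le s\le n$ and $0<\eps\le1$. Put $s'=\lfloor(1+\eps)s\rfloor+4$ and $K=C\eps^{-6}$.
\begin{enumerate}
\item[(a)] One run of Algorithm~\ref{alg:ate}, with parameters depending only on $s$ and $\eps$, enrolls at most $s'$ individuals. It has ITE error at most $K\RI(s)$ and ATE error at most $K\RA(s)$.
\item[(b)] The minimax errors satisfy
\[
\RA(s')\le K\Bigl(\frac{\RI(s)}{\sqrt s}+\RA(n)\Bigr),\qquad
\frac{\RI(s')}{\sqrt s}+\RA(n)\le K\RA(s).
\]
\end{enumerate}
For fixed signals, both statements hold with $K=C\eps^{-6}\sqrt\gamma$.
\end{theorem}
\begin{proof}
Take $\eta=\eps/7$, $k=(1+\eta)s/2$, $t=1+\eta$ and $m=\lceil\eta s\rceil$. As $(1+\eta)^2/(1-\eta)\le1+5\eta$, at most $(1+7\eta)s+4$ individuals are enrolled. We have $\Gamma(t)\le C\eta^{-7}$. By Theorems~\ref{thm:ite} and~\ref{thm:ate}, the ITE and ATE errors are at most $C\eta^{-5}U_{\mathrm I}$ and $C\eta^{-5}U_{\mathrm A}$, where
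\[
U_{\mathrm I}=\sigma+\omega_k+\kI,\qquad U_{\mathrm A}=(\sigma+\omega_k)/\sqrt s+\kA .
\]
Since $\theta\ge\eta/2$, Theorem~\ref{thm:lower} gives $\RI(s)\ge c\eta U_{\mathrm I}$ and $\RA(s)\ge c\eta U_{\mathrm A}$. This proves (a).

For the first inequality in (b), use $U_{\mathrm A}\le U_{\mathrm I}/\sqrt s+\kA$, together with $\kA\le C\RA(n)$ from Theorem~\ref{thm:lower}. For the second, Lemma~\ref{lem:features}(c) gives $U_{\mathrm I}\le C\sqrt s\,U_{\mathrm A}$, and $\RA(n)\le\RA(s)$. For fixed signals, only the lower bounds change, by a factor of at most $\sqrt\gamma$.
\end{proof}

\paragraph{Remark.} The bounds also say when a design can remove the effect of the signal to first order. Fix $\sigma>0$, and let $s\to\infty$ with $s=o(n)$. By Corollary~\ref{cor:eff}, mean squared error $(4+o(1))\sigma^2/s$ is attainable if $s\kA^2\to0$ and $\omega_k\to0$ for some $k=o(s)$. By Theorem~\ref{thm:lower}, it is attainable only if $s\kA^2\to0$ and $\omega_s\to0$.

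The square-root law itself is a non-linear phenomenon. In a noiseless linear model with covariates $\pm\mb e_1,\dots,\pm\mb e_d$, the value $\tau=0$ is known in advance, but the individual effects are not.

\section{Examples}\label{sec:examples}

We now evaluate the bounds on specific populations. Proofs are in Appendix~\ref{app:examples}.

\paragraph{Homogeneous populations.} When all individuals look alike, the answer can be read from the spectrum.

\begin{proposition}\label{prop:trans}
Let $\cW=\{w\}$ for a vertex-transitive graph with Laplacian eigenvalues $\lambda_1\le\dots\le\lambda_n$. For $48\le s<n$, with random or fixed signals,
\[
\frac cs\Bigl(\sigma^2+\frac1{n\lambda_s}\Bigr)\le\RA(s)^2\le\frac Cs\Bigl(\sigma^2+\frac1{n\lambda_{\lfloor s/8\rfloor}}\Bigr).
\]
\end{proposition}

\paragraph{Stratification.} A \emph{stratified design} partitions the population, possibly at random. Independently in each stratum, it treats a uniformly random subset of a prescribed positive size and uses other members as controls. It reports the size-weighted average of the within-stratum differences in means.

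\begin{proposition}\label{prop:strat}
Let $s$ be large, $d=\lceil8\ln s\rceil$ and $\sigma=0$. Let $\cW$ consist of the hypercube graph on $\{\pm1\}^d$ with edge weights $1/(2n)$. Then $\RA(s)^2=\Theta(1/(s\log s))$, while every stratified design with budget $s$ has worst-case variance at least $1/(16s)$.
\end{proposition}

\paragraph{The price of dropping linearity.} For covariates in the unit ball and coefficients of norm at most $B$, the ATE error in \cite{AAM22} is $\widetilde O(\sigma/\sqrt s+B/s)$. The index model keeps this normalization. A dimension-free gain over uniform sampling survives, but in the worst case it is only logarithmic.

\begin{proposition}\label{prop:index}
In model \eqref{eq:index}, with $\norm{\mb x_i}\le1$, any dimension $d$, and $48\le s\le n$,
\[
\RI(s)\le C\Bigl(\sigma+\frac B{\sqrt{\log s}}\Bigr),\qquad\RA(s)\le C\Bigl(\frac\sigma{\sqrt s}+\frac B{\sqrt{s\log s}}\Bigr).
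\]
For each $s$ there is a population on which both bounds are tight, even for fixed signals.
\end{proposition}

\paragraph{A limit of the law.} For fixed signals and a general $\cW$, the factor $\sqrt\gamma$ in Theorem~\ref{thm:main}(b) cannot be replaced by a constant.

\begin{proposition}\label{prop:junta}
For every large $s$ there is a fixed-signal model with $\sigma=0$ in which $\RI(3s)\ge1/8$ and $\sqrt s\,\RA(s)\le C(\log s)^{-1/4}$.
\end{proposition}

\section{Conclusion}

When similar individuals have similar outcomes, one convex program determines what a trial with $s$ subjects can achieve, and one non-adaptive design achieves it for both estimands. Several questions remain. We do not know whether the $\eps s$ extra subjects in Theorem~\ref{thm:main} can be avoided. We have not obtained a constant-factor characterization for fixed Lipschitz signals on arbitrary metrics, or for smoothness of order greater than one. We have also not optimized the constants or evaluated the design on data.

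\appendix
\section{Appendix}

\subsection{Individual Treatment Effect Estimation}\label{app:ite}

\begin{proof}[Proof of Lemma~\ref{lem:features}]
If $k\ge n$, take $V=\R^n$ and $z_i=\infty$. Part (c) holds because $\kI^2\le n\kA^2$. Now assume $k<n$.

The feasible set of \eqref{eq:primal} is convex. It is compact because $p_i^2\le P_{ii}\le p_i$. By the minimax theorem, $\Lambda_k=\max_{w\in\cW}\min_{\mb P,\mb p}\tr(\mb L_w\mb P)$. The inner problem is strictly feasible: take $p_i=\lambda$ and $\mb P=\lambda^{3/2}\mb I$ with $k/n<\lambda<1$. Its Lagrangian is
\[
\tr\bigl((\mb L_w+\mb Y-\mb Z)\mb P\bigr)+\sum_i\bigl(z_ip_i^2-(\nu+Y_{ii})p_i\bigr)+\nu k .
\]
Minimizing over $\mb P\succeq0$ and $\mb p\in\R^n$ gives \eqref{eq:dual}, where $0/0=0$ and $x/0=\infty$ for $x>0$. By strong duality, the value of \eqref{eq:dual} is $\Lambda_k>0$.

Fix a feasible point of value at least $\Lambda_k/2$. Then $\nu\ge\Lambda_k/(2k)$, every $z_i$ is positive, and $\sum_i(\nu+Y_{ii})^2/z_i\le4\nu k$. As $(\nu+Y_{ii})^2$ is at least both $\nu^2$ and $4\nu Y_{ii}$,
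\begin{equation}\label{eq:sums}
\sum_i\frac1{z_i}\le\frac{4k}\nu\le8n^2\omega_k^2,\qquad\sum_i\frac{Y_{ii}}{z_i}\le k .
\end{equation}
Put $\tilde{\mb L}=\mb Z^{-1/2}\mb L_w\mb Z^{-1/2}$ and $\tilde{\mb Y}=\mb Z^{-1/2}\mb Y\mb Z^{-1/2}$. Then $\mb I\preceq\tilde{\mb L}+\tilde{\mb Y}$ and $\tr\tilde{\mb Y}\le k$. Let $U$ be spanned by the eigenvectors of $\tilde{\mb L}$ with eigenvalue below $\eta$. Each such unit eigenvector $\mb e$ has $\mb e^T\tilde{\mb Y}\mb e>1-\eta$, so $\dim U\le k/(1-\eta)$.

Let $V=\mb Z^{-1/2}U$, which contains the constants since $\mb L_w\mb 1=0$. Let $\Pi$ be the projection onto $V$ that is orthogonal for the weights $z_i$. On $U^\perp$ we have $\tilde{\mb L}\succeq\eta\mb I$, so $\sum_iz_i(\mb f-\Pi\mb f)_i^2\le\mb f^T\mb L_w\mb f/\eta$. This proves (a) and (b).

The diagonal of $\mb Z\preceq\mb L_w+\mb Y$ gives $\deg_w(i)\ge z_i-Y_{ii}$. By \eqref{eq:sums}, $\deg_w(i)\ge z_i/2$ for all but at most $2k$ individuals. Average $w$ with a graph attaining $\kA$. In the averaged graph, the inverse degree is at most $2n^2\kA^2$ for the exceptional individuals and at most $4/z_i$ for the others. Summing proves (c).
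\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:groups}]
Each component of the directed graph with arcs $i\to\pi(i)$ contains exactly one cycle. Choose a root $r$ on it and delete the arc leaving $r$. This leaves a tree directed toward $r$. While the tree has at least two vertices, take a deepest vertex. Pair it with a sibling if it has one, and with its parent otherwise, and remove the pair. What remains is empty or is a tree rooted at $r$. If $r$ is left alone at the end, add it to the pair containing $\pi(r)$.

Any two members of a group are now joined by a path that uses only arcs leaving members of that group. The triangle inequality along this path gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
We have $1\le\dim V'\le k/(1-\eta)$, so $(m_0+1)/\dim V'\ge t$. Apply Lemma~\ref{lem:dc} conditionally on the outcomes, the groups and the pairs. It then suffices to bound the expected squared distance from $\mb D$ to one element of $V'$. Let $\mb v=\Pi(\mb f^1-\mb f^0)$ and $\mb r=\mb f^1-\mb f^0-\mb v$. Writing $i_a=i_a(G)$,
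\[
D_G-v_{i_1}=r_{i_1}+\bigl(f^0_{i_1}-f^0_{i_0}\bigr)+\bigl(\zeta^1_{i_1}-\zeta^0_{i_0}\bigr).
\]
Given the signals, groups and pairs, the last term is centered with variance $2\sigma^2$. So it contributes $2\sigma^2\sum_G\mu_G^2/q_G\le2\sigma^2/(1-\eta)$, with no cross term.

By \eqref{eq:q}, $\mu_G^2/q_G\le\frac{9N}{\eta n^2}\min\{z_l,\delta_l\}$ for every $l\in G$. By Claim~\ref{cl:groups}, the first two terms therefore contribute at most
\[
\frac{18N}{\eta n^2}\Bigl(\E\sum_iz_ir_i^2+3\,\E\sum_i\delta_i\bigl(f^0_i-f^0_{\pi(i)}\bigr)^2\Bigr)\le\frac{18N}{\eta n^2}\Bigl(\frac4\eta+6\Bigr).
\]
Here we used Lemma~\ref{lem:features}(b), $\cE(\mb f^1-\mb f^0)\le4$ and \eqref{eq:nbr}. Finally, $N\le n^2(8\omega_k^2+2\kI^2)$.
\end{proof}

\subsection{Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We bound the average error under suitable priors. We use a standard fact about adaptivity. Given the procedure's own randomness, the event that it observes a particular sequence of coordinates is determined by the values of those coordinates. Conditioning on its transcript is therefore the same as conditioning on the observed coordinates as if they had been fixed in advance.

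\paragraph{Random signs.} Let $\mb v$ range over probability vectors. By the minimax theorem,
\begin{equation}\label{eq:floors}
\min_{\mb v}\max_{w\in\cW}\sum_iv_i\deg_w(i)=\frac1{n^2\kA^2},\qquad
\min_{\mb v}\max_{w\in\cW}\sum_iv_i^2\deg_w(i)=\frac1{n^2\kI^2}.
\end{equation}
For the ATE, put $x_i=n\kA\sqrt{v_i/8}$ using the first minimizer. For the ITE, put $x_i=n\kI v_i/\sqrt8$ using the second. Let $J^a_i=\pm x_i$ with independent uniform signs. In both cases, for all $w\in\cW$,
\[
(\mb J^a)^T\mb L_w\mb J^a\le2\sum_i\deg_w(i)x_i^2\le1/4.
\]

\paragraph{Gaussian fields.} If $k\ge n$, then $\omega_k=0$ and we set $\mb F^a=0$. Otherwise, for fixed signals, let $\mb F^0,\mb F^1$ be independent copies of $\mb h/(8\sqrt{\gamma\Lambda_k})$ for the ATE, and of $\mb h'/(8\sqrt{\gamma\Lambda_k})$ for the ITE. Let $\cB$ be the event that $\max_w(\mb F^a)^T\mb L_w\mb F^a\le1/4$ for both arms. Each maximum has mean at most $1/32$, so $\Pr(\cB)\ge3/4$. Our prior for $(\mb F^0,\mb F^1)$ is this Gaussian law conditioned on $\cB$. For random signals, replace $\gamma$ by $1$ throughout and let $\cB$ be the sure event.

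In either case, the signals $\mb f^a=\mb F^a+\mb J^a+b^a\mb 1$ are admissible for any levels $b^0,b^1$.

\paragraph{The ATE.} Let $b^0,b^1$ be independent $N(0,T)$ variables. We help the procedure by revealing $F^a_i$, $J^a_i$ and $b^a+\zeta^a_i$ separately at each observation. The three components are independent, and they remain so given the transcript. The mean squared error is thus at least the sum of the expected conditional variances of their contributions to $\tau$.

Suppose $\sigma>0$ and arm $a$ is observed $n_a$ times. The population mean of $b^a+\zeta^a_i$ has conditional variance
\[
\Bigl(1-\frac{n_a}n\Bigr)^2\frac{\sigma^2}{n_a+\sigma^2/T}+\frac{(n-n_a)\sigma^2}{n^2}\ \longrightarrow\ \sigma^2\Bigl(\frac1{n_a}-\frac1n\Bigr)\qquad(T\to\infty).
\]
There are finitely many pairs with $n_0+n_1\le s$, and each has $1/n_0+1/n_1\ge4/s$. In the limit, this component contributes at least $\sigma^2(4/s-2/n)$.

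For every $i$, one of $J^0_i,J^1_i$ is unobserved. The signs contribute at least $\sum_ix_i^2/n^2=\kA^2/8$.

Let $\tau_F=\frac1n\sum_i(F^1_i-F^0_i)$, and let $e$ be any function of the transcript. First run the procedure without conditioning on $\cB$. One arm is observed at most $s/2$ times. By Lemma~\ref{lem:lift}, $\tau_F$ is conditionally Gaussian with variance at least
\[
\frac{(k-s/2)^2}{64\gamma\Lambda_kn^2(s/2+1)}\ \ge\ \frac{\theta^2\omega_k^2}{64\gamma s}=:\psi^2 .
\]
A Gaussian variable is at least half a standard deviation away from any given number with probability at least $0.6$. So $\cB$ and $|\tau_F-e|\ge\psi/2$ hold together with probability at least $0.35$. Hence $\E[(\tau_F-e)^2\mid\cB]\ge0.35\,\psi^2/4$. Taking $e$ to be the posterior mean under the conditioned prior bounds the last contribution.

\paragraph{The ITE.} It suffices to prove the bound for each of the three terms separately. With $\mb f^a=0$, every individual has an unobserved noise variable, so the error is at least $\sigma\sqrt{2/\pi}$. For the other two terms, we reveal all the noise. With $\mb f^a=\mb J^a$, the unobserved signs force an error of at least $\frac1n\sum_ix_i=\kI/\sqrt8$.

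With $\mb f^a=\mb F^a$, again run the procedure without conditioning on $\cB$. Given the transcript $\mathcal T$, each $\ITE(i)$ is Gaussian with some standard deviation $\psi_i$. Lemma~\ref{lem:lift} gives $\frac1n\sum_i\psi_i\ge\theta\omega_k/(8\sqrt\gamma)$. For each $i$,
\[
\E\bigl[\mb 1_\cB\,|\widehat{\ITE}(i)-\ITE(i)|\bigm|\mathcal T\bigr]\ge\frac{\psi_i}2\max\bigl\{0,\ 0.6-\Pr(\cB^c\mid\mathcal T)\bigr\}.
\]
Average over $i$ and then over $\mathcal T$. Under the conditioned prior, the error is at least $0.35\,\theta\omega_k/(16\sqrt\gamma)$.
\end{proof}

\subsection{Examples}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:trans}]
Let $1<k<n$ be an integer. Averaging over automorphisms, we may assume that an optimal solution of \eqref{eq:primal} has $p_i=p\ge k/n$ for all $i$. Then $\mb P/p$ has eigenvalues in $[0,1]$ and trace at least $k$. So $\Lambda_k\ge\frac kn\sum_{j\le k}\lambda_j$. Equality is attained by $k/n$ times the group average of the projection onto $k$ lowest eigenvectors. Thus $\omega_k^2=k/(n\sum_{j\le k}\lambda_j)$.

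It follows that $\omega_s^2\ge1/(n\lambda_s)$ and $\omega_{s/4}^2\le\omega_{\lfloor s/4\rfloor}^2\le2/(n\lambda_{\lfloor s/8\rfloor})$. Also $\kA^2\le2/(n^2\lambda_n)$, since $\lambda_n$ is at most twice the degree. Now apply \eqref{eq:ate}, recalling that $\gamma=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:strat}]
The eigenvalues are $j/n$ with multiplicity $\binom dj$. For a small constant $c$, at most $e^{d/20}<\lfloor s/8\rfloor$ of them are below $cd/n$. Proposition~\ref{prop:trans} gives $\RA(s)^2=\Theta(1/(sd))$.

Now take $\mb f^0=0$ and $f^1(\mb x)=x_l$ for a uniformly random coordinate $l$. Each such signal has energy $1$. Fix the partition. There are at most $s$ strata, so those of mass $\mu_S\ge1/(2s)$ have total mass at least $1/2$. Let $S$ be one of these, and let $\bar{\mb x}$ be its centroid. With $\mb x$ uniform on the cube, Jensen's inequality gives
\[
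e^{\norm{\bar{\mb x}}^2}\le\E\bigl[e^{\langle\bar{\mb x},\mb x\rangle}\mid S\bigr]\le e^{\norm{\bar{\mb x}}^2/2}/\mu_S.
\]
So the variance of $x_l$ within $S$, averaged over $l$, is at least $1-2\ln(2s)/d\ge1/2$. Since $|S|\ge n/(2s)\ge2s$, the finite population correction is at least $1/2$. Let $n_S$ be the number treated in $S$. Summing over these strata, the variance of the estimator is at least $\frac14\sum_S\mu_S^2/n_S$. By Cauchy--Schwarz, this is at least $1/(16s)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:index}]
Let $\mb P$ be the Gram matrix of vectors $\mb u_i$. By semidefinite duality for \eqref{eq:index}, there is a matrix $\mb W$ with $\norm{\mb W}_F^2=B^2\cE(\mb P)$ and $\norm{\mb u_i-\mb u_j}\le\norm{\mb W(\mb x_i-\mb x_j)}$ for all $i,j$. The image of the unit ball under $\mb W$ has Gaussian width at most $\norm{\mb W}_F$. By Sudakov's inequality, for each integer $\ell\ge2$ the vectors $\mb u_i$ can be split into at most $\ell$ cells of diameter at most $C\norm{\mb W}_F/\sqrt{\log\ell}$.

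Apply this to an optimal solution of \eqref{eq:primal} with $k=s/4$ and $\ell=\lfloor k/2\rfloor$. Let $S$ contain one individual from each cell. The first inequality of Lemma~\ref{lem:lift} gives $k/2\le CnB\sqrt{\Lambda_k/\log\ell}$. Hence $\omega_{s/4}\le CB/\sqrt{\log s}$.

Next apply it to $\mb P=\diag(\mb v)$, for the first minimizer in \eqref{eq:floors}, with $\ell=\lceil\sqrt n\rceil$. Here $\norm{\mb u_i-\mb u_j}^2=v_i+v_j$ and $\norm{\mb W}_F=B/(n\kA)$. All but at most $\ell$ individuals share their cell with another, so $1=\sum_iv_i\le\norm{\mb W}_F^2(Cn/\log n+4\ell)$. Hence $\kA\le CB/\sqrt{n\log n}$. The upper bounds follow from \eqref{eq:ite}, \eqref{eq:ate} and Lemma~\ref{lem:features}(c).

For tightness, take $n=s$ points of the unit ball at pairwise distance at least $1$, in dimension $d=O(\log s)$. Taking traces in \eqref{eq:index} gives $\sum_i\deg_w(i)\le2d/B^2$ for all $w\in\cW$. So $\kI^2\ge B^2/(2d)$ and $\kA^2\ge B^2/(2ds)$, and Theorem~\ref{thm:lower} applies.
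\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:junta}]
The population is $\{0,1\}^d$ with $d=2^{3s+1}$. Let $\cW$ consist of the graphs in which each coordinate cut has weight at most $1$. By linear programming duality, a fixed signal $f$ is admissible exactly when, for some probability vector $\mb v$,
\[
(f(\mb x)-f(\mb x'))^2\le\rho(\mb x,\mb x'):=\sum_lv_l|x_l-x'_l|\quad\text{for all }\mb x,\mb x'.
\]

For the ITE, take $f^0=0$ and $f^1(\mb x)=x_l$ with $l$ uniform. These $d$ functions are at pairwise mean absolute distance $1/2$. Given its randomness, a procedure with budget $3s$ has at most $2^{3s}=d/2$ possible outputs. So its error is at least $1/4$ with probability at least $1/2$.

For the ATE, we use a median of randomized rules, as in \cite{GL22}. Let $r=\lfloor\log_2(s/6)\rfloor$. For each arm, draw three independent uniformly random affine maps $\mathbb F_2^r\to\mathbb F_2^d$. Average the outcome over the $2^r$ values of each map, and take the median of the three averages. The two arms collide with probability at most $s^22^{-d}$. In that case we instead report the difference between one treated and one control outcome, which has error at most $2$.

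Fix an arm with signal $f$, and let $J=\{l:v_l\ge4/r\}$, so that $|J|\le r/4$. Let $M(\mb x_J)$ be a median of $f$ given the coordinates in $J$. Within each subcube that fixes $\mb x_J$, the value $(f-M)^2$ is at most the sum of the $\rho$-distances to the sets $\{f\le M\}$ and $\{f\ge M\}$. Each distance vanishes with probability at least $1/2$. By the Efron--Stein inequality, it has variance at most $\frac14\sum_{l\notin J}v_l^2\le1/r$. So it has mean at most $\sqrt{2/r}$, and $\E(f-M)^2\le C/\sqrt r$.

The values of a random affine map are uniform and pairwise independent. Thus each map estimates the mean of $f-M$ with variance at most $C2^{-r}/\sqrt r$. It averages $M$ exactly if its projection to the coordinates in $J$ is surjective, which fails with probability at most $2^{|J|-r}\le2^{-3r/4}$. If two of the three maps succeed, the median lies between their averages. In any case the error is at most $1$. Adding the two arms and the collision event, the mean squared error is at most
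\[
C\bigl(2^{-r}/\sqrt r+2^{-3r/2}+s^22^{-d}\bigr)\le\frac{C}{s\sqrt{\log s}}.\qedhere
\]
\end{proof}

\end{document}
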